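# When do state-stratified log-rank tests compare the endpoints? An exact criterion for adaptive trials with multiple time-to-event outcomes in Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several time-to-event endpoints can be tested adaptively by embedding them in a Markov multi-state model and stratifying log-rank statistics by the current state. These statistics were derived under equality of all transition intensities. They have also been proposed for the weaker hypothesis that the endpoints have the same joint distribution in both groups. We determine the state diagrams for which the statistics remain centred under this hypothesis, allowing arbitrary bounded intensities that may vanish on parts of the time axis.

The criterion is that every loop-free path from which a further endpoint can occur in one step is identified by the order of the endpoints along it. If it holds, two-stage designs with finitely many options and invertible covariance increments keep their asymptotic level under any interim rule. If it fails, there is a treatment with no effect on the joint distribution for which the test rejects with probability tending to one. For strictly positive intensities with a common bound, the same criterion decides whether the drift of the statistics is bounded by a multiple of the distance between the two joint distributions. For positive intensities common to both groups, we also characterise invertibility of the covariance increments.

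**Keywords:** clinical trial, identifiability, log-rank test, multi-state model, stage migration

## 1 Introduction

Adaptive survival trials rest on the independent increments of the log-rank statistic [1, 2]. Their type I error can be inflated when the interim decision draws on other outcomes of patients who are still under observation [3]. The classical remedies discard events or adjust for a worst case [4]. The multivariate tests of [5, 6] face the same problem. Danzer et al. [7] overcome it by representing the endpoints as first hitting times in a Markov model and comparing only patients in the same state. Tests of marginal hypotheses in the illness-death model have since been developed in [8].

Two null hypotheses are stated in [7]: equality of the transition intensities, and equality of the joint distributions of the endpoints. The asymptotics are derived under the first. Section 8 of [7] asserts that the procedure also tests the second, because it counts first hitting times only. The second hypothesis is the clinical one, so we ask for which models this assertion is true.

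There is reason for doubt. Adjusting for a variable affected by treatment can create bias [9]. In particular, moving patients between strata can improve every stratum without helping anyone, which is known as the Will Rogers phenomenon [10]. On the other hand, a hidden state need not do harm. We give an exact criterion on the state diagram. It requires neither that the endpoints determine all intensities nor that they reveal the state of every patient at risk.

The closest mathematical work concerns the equivalence of aggregated Markov chains [11, 12] and the recovery of rates from phase-type distributions [13, 14]. That work treats constant rates. Here the rates are arbitrary functions of time, only some sums of them matter, and the statement must hold for all models on a diagram. We are not aware of an earlier criterion for this problem. Our proofs borrow the similarity transformations of [11], in a time-dependent form related to [15], and the device of loop erasure [16].

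Section 2 shows the problem for progression-free survival (PFS) and overall survival (OS). Section 3 fixes the notation, and Section 4 presents the criterion. Sections 5 and 6 apply it to adaptive designs and to common diagrams, and Section 7 discusses its limits. Formal statements and proofs are collected in the Appendix.

## 2 Main application example: PFS & OS with an intermediate toxicity

Consider the states 0 (initial), 1 (toxicity), 2 (progression) and 3 (death). This is the efficacy-toxicity diagram of [7] without its arrow from progression to toxicity. PFS is the hitting time of $\{2,3\}$, and OS is that of $\{3\}$. Take the following constant intensities.

| Group | $\lambda^{01}$ | $\lambda^{02}$ | $\lambda^{03}$ | $\lambda^{12}$ | $\lambda^{13}$ | $\lambda^{23}$ |
|---|---|---|---|---|---|---|
| Control | 0.3 | 0.27 | 0.03 | 1.08 | 0.12 | 0.9 |
| Experimental | 0.9 | 0.27 | 0.03 | 0.54 | 0.06 | 0.9 |

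Both groups are Markovian, and hazards are proportional for each transition, as in the planning model of [7]. With $x=e^{-0.6s}$, the probabilities of states 0 and 1 at time $s$ are
$$\left(x,\ \tfrac12(x-x^2)\right)\quad\text{resp.}\quad\left(x^2,\ \tfrac32(x-x^2)\right).$$
Hence the PFS curve is $\frac32x-\frac12x^2$ in both groups. In both, a PFS event is a death with probability 0.1 whatever its time, and survival after progression is the same. **The joint distribution of PFS and OS is therefore identical in the two groups.** The treatment merely triples the rate of toxicity.

Nevertheless, it halves both endpoint hazards in state 1 and leaves those in the other states unchanged. With equal allocation and complete follow-up, the limits in (3) below are
$$\theta^{\mathrm{PFS}}=-\tfrac{3}{32},\qquad \theta^{\mathrm{OS}}=-\tfrac{3}{320},\qquad V^{\mathrm{PFS}}=\tfrac{15}{128}+\tfrac{1-\log 2}{4}.$$
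Both components thus indicate benefit. The standardised PFS component is about $-0.21\sqrt n$, which is $-3.0$ for 200 patients.

Multiplying all experimental intensities by $1+\varepsilon$ shortens both PFS and OS. By continuity, both components still indicate benefit for small $\varepsilon>0$.

## 3 General framework

A *diagram* is a directed graph on the states $\{0,\dots,l\}$ with no arrow from a state to itself. In group $z\in\{0,1\}$, the state $X(s)$ at trial time $s\in[0,\tau]$ is a Markov jump process with $X(0)=0$. Its intensities $\lambda_z^{jk}$ are bounded and measurable, and they vanish unless $j\to k$ is an arrow. We call a model *positive* if its intensities are strictly positive on all arrows at all times. We write $\bar\lambda$ for a bound on the total rate of leaving a state.

The endpoints are the first hitting times $T^c$ of sets $E_1,\dots,E_d\subset\{1,\dots,l\}$, with $T^c=\infty$ if $E_c$ is not reached by time $\tau$. Let $F^z$ be their joint distribution in group $z$. The two hypotheses are
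$$H_0^\Lambda\colon \lambda_0^{jk}=\lambda_1^{jk}\ \text{ for all } j,k\qquad\text{and}\qquad H_0^F\colon F^0=F^1 .$$
We write $\|F^1-F^0\|$ for the largest difference between the probabilities of an event.

The treatment indicator $Z$ has mean $p\in(0,1)$. An analysis is described by a *follow-up variable* $C\in[0,\tau]$, with $C=0$ for a patient who is not recruited. For example, $C=\tilde C\wedge(t-R)_+$ for an analysis at calendar time $t$, with entry time $R$ and dropout time $\tilde C$. The follow-up variables of a design are jointly independent of $(Z,X)$. The $n$ patients are independent replicates.

For a non-empty set $B\subset\{1,\dots,d\}$ we put
$$Y^{j,B}(s)=\mathbf 1\{X(s-)=j,\ T^b\ge s\ \ \forall b\in B\},\qquad \lambda_z^{j,B}=\sum_{k\in\bigcap_{b\in B}E_b}\lambda_z^{jk}.$$
The process $N^{j,B}$ counts a jump out of $j$ at which all endpoints in $B$ occur. Its intensity is $Y^{j,B}\lambda_Z^{j,B}$. Further, with $0/0=0$,
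$$y_z^{j,B}=\mathbb E[\mathbf 1\{Z=z\}Y^{j,B}],\qquad \mu^{j,B}=\frac{y_1^{j,B}}{y_0^{j,B}+y_1^{j,B}},\qquad \hat\mu^{j,B}(s)=\frac{\sum_i Z_iY_i^{j,B}(s)\mathbf 1\{s\le C_i\}}{\sum_iY_i^{j,B}(s)\mathbf 1\{s\le C_i\}}.$$
We abbreviate $\{c\}$ by $c$ and $\{b,c\}$ by $bc$. The statistic of [7] and the covariance estimator from Theorem 2 of that paper have the entries
$$U^c(C)=\frac1{\sqrt n}\sum_{i,j}\int_0^{C_i}(Z_i-\hat\mu^{j,c})\,dN_i^{j,c},\qquad \hat V^{bc}(C)=\frac1n\sum_{i,j}\int_0^{C_i}\hat\phi^{j,bc}\,dN_i^{j,bc},\tag{1}$$
where
$$\hat\phi^{j,bc}=\hat\mu^{j,bc}(1-\hat\mu^{j,bc})+(\hat\mu^{j,bc}-\hat\mu^{j,b})(\hat\mu^{j,bc}-\hat\mu^{j,c}).$$
A stage between follow-up variables $C\le C'$ is assessed by
$$S(C,C')=(\mathbf U(C')-\mathbf U(C))^T(\hat{\mathbf V}(C')-\hat{\mathbf V}(C))^+(\mathbf U(C')-\mathbf U(C)),\tag{2}$$
where $+$ denotes the Moore-Penrose inverse. Its $p$-value is taken from the $\chi^2_d$-distribution.

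Define $\phi$ like $\hat\phi$, with $\mu$ in place of $\hat\mu$. The drift and the limiting covariance estimate are
$$\begin{aligned}\theta^c(C)&=\sum_j\int_0^\tau\mathbb P[C\ge s]\,\frac{y_0^{j,c}y_1^{j,c}}{y_0^{j,c}+y_1^{j,c}}\,(\lambda_1^{j,c}-\lambda_0^{j,c})\,ds,\\ V^{bc}(C)&=\sum_j\int_0^\tau\mathbb P[C\ge s]\,\phi^{j,bc}\sum_z y_z^{j,bc}\lambda_z^{j,bc}\,ds.\end{aligned}\tag{3}$$

## 4 Transparency of the endpoints and its consequences

A *walk* $w=(x_0,\dots,x_m)$ starts in $x_0=0$ and follows arrows. A *path* is a walk that repeats no state. Put
$$D(j)=\{c: j\in E_c\},\qquad I(w)=D(x_0)\cup\dots\cup D(x_m).$$
The *status* $I(w)$ lists the endpoints that have occurred along $w$.

The *signal* of an arrow $x_m\to k$ after $w$ is $D(k)\setminus I(w)$. The arrow is *silent* after $w$ if its signal is empty. The *record* of a walk is the sequence of the non-empty signals of its steps. Observing $T^1,\dots,T^d$ amounts to observing the record together with the times of its entries.

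A path is *open* if some arrow out of its last state is not silent. We call the endpoints **transparent** if

> every open path is the only walk with its record.

Theorem 1 shows that transparency is exactly what the statistics need. If it holds, then under $H_0^F$ the increments of $\mathbf U$ are asymptotically centred normal given the entire interim data. Moreover, for any two models,
$$|\theta^c(C)|\le 2(1+\bar\lambda\tau)e^{\bar\lambda\tau}\,\|F^1-F^0\|,\tag{4}$$
whatever the number of states and endpoints. If transparency fails, some pair of models in $H_0^F$ makes the test reject with probability tending to one. No bound of the form (4) then holds, even among positive models.

The criterion concerns paths only, although patients may perform loops. The reason is that bounded intensities never empty a state. Whenever a state is occupied, a fixed share of its occupants have arrived without a loop. Their endpoints reveal the relevant rates, and by the Markov property these rates also apply to everyone else in that state.

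The general counterexample switches transitions on and off over time. Theorem 2 shows that this is unnecessary in a common situation. Call $(g,h)$ a *migration pair* if $g\ne h$, $h\neq0$, $D(g)=D(h)$ and

- (M1) every state other than $g$ with an arrow to $h$ also has an arrow to $g$;
- (M2) every state other than $h$ that receives an arrow from $g$ also receives one from $h$.

Then *every* positive model with continuous intensities has a positive twin with the same joint distribution. The twin produces a drift for an endpoint if $h$ can be reached before that endpoint and carries a higher hazard for it than $g$ throughout. Section 2 is the case $(g,h)=(0,1)$.

## 5 Group sequential and adaptive designs

Consider an interim analysis with follow-up variable $C_1$, where $\mathbb P[C_1>0]>0$. There are finitely many options $C_2^\delta\ge C_1$ for the final analysis, which may differ in accrual and duration. The option $\delta$ is chosen by an arbitrary measurable function of the interim data, including all observed states.

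Let $p_1,p_2$ be the stagewise $p$-values from (2). The trial rejects on
$$\{p_1\le\alpha_1\}\cup\{p_1>\alpha_1,\ p_2\le\alpha_2(p_1)\},$$
where $0<\alpha_1<\alpha$ and $\alpha_2$ is a non-increasing function into $[0,1]$ with $\int_{\alpha_1}^1\alpha_2(x)\,dx=\alpha-\alpha_1$.

By Corollary 1, transparent endpoints give asymptotic level $\alpha$ under $H_0^F$, provided that the covariance increments are invertible. Otherwise every such design rejects some member of $H_0^F$ with probability tending to one.

Invertibility is also assumed in [7], where several sufficient conditions are given and an exact one is considered unavailable. Lemma 4 supplies an exact condition for positive models under $H_0^\Lambda$: the indicator vectors of the statuses of all walks must span $\mathbb R^d$.

## 6 Application examples

The following table is obtained by inspecting the open paths.

| | Model | Arrows | Endpoint sets | Transparent |
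|---|---|---|---|---|
| 1 | Illness-death | $0\to1,2$; $1\to2$ | $\{1,2\},\{2\}$ | yes |
| 2 | Efficacy and toxicity [7] | $0\to1,2,3$; $1\leftrightarrow2$; $1,2\to3$ | $\{2,3\},\{1,3\}$ | yes |
| 3 | The same, with PFS and OS | as in row 2 | $\{2,3\},\{3\}$ | no |
| 4 | Complication and discharge | $0\leftrightarrow1$; $0\to2$ | $\{1\},\{2\}$ | yes |
| 5 | Local or distant relapse | $0\to1,2,3$; $1,2\to3$ | $\{1,2,3\},\{3\}$ | no |
| 6 | Illness-death with recovery | $0\leftrightarrow1$; $0,1\to2$ | $\{1,2\},\{2\}$ | no |

Both worked examples of [7] are thus transparent. In row 2, the endpoints do not determine the intensities, since $\lambda^{12}$ and $\lambda^{13}$ enter their distribution only through their sum. In row 4, they do not reveal whether a patient has recovered from a complication. The statistics are valid in both cases. In row 5, $(1,2)$ is a migration pair.

Finally, consider successive lines of therapy, with arrows $j\to j+1$ and $j\to l$ for $j<l$, where $l$ is death. Let the endpoint sets be $\{j,\dots,l\}$ for certain $j$, including $j=l$. They are transparent exactly if every $j\in\{1,\dots,l\}$ is used. If $h$ is omitted, then $(h-1,h)$ is a migration pair. Every positive continuous model with higher mortality in $h$ than in $h-1$ then has a twin with a spurious OS benefit.

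## 7 Discussion

Enlarging the state space is a natural way to make the Markov assumption more credible. Our results show that it can also change the hypothesis being tested. Transparency can be checked from the diagram before the trial starts (see Appendix A.3). If it fails, the procedure of [7] remains a test of $H_0^\Lambda$, but a rejection need not reflect any difference in the endpoints.

The necessity of the criterion refers to the full model class, in which intensities may vanish. The general counterexample may also have a singular covariance matrix. For positive models, we characterise the stability bound (4) and construct twins for migration pairs. We do not characterise exact identification within the positive class, which can hold without transparency. In row 6 with positive continuous intensities, $\lambda^{01}$ and $\lambda^{02}$ are read off from the first event, and $\lambda^{12}(s)$ is the mortality immediately after a first illness at time $s$. Theorem 1 shows that no uniform bound of the form (4) can accompany such an identification.

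We have retained the Markov assumption throughout and have treated all components together. A corresponding criterion for individual components would be useful for closed testing.

## Appendix

### A.1 Proofs of main results

We first put transparency into a local form and show that it controls the relevant rates. The asymptotic results then follow from standard counting process calculus [17].

**Lemma 1.** *The endpoints are transparent if and only if every open path $w=(x_0,\dots,x_m)$ has the following properties.*

- *(T1) No arrow out of $x_m$ is silent after $w$.*
- *(T2) If $m\ge1$, then after $(x_0,\dots,x_{m-1})$ the arrow $x_{m-1}\to x_m$ is not silent, and no other arrow out of $x_{m-1}$ has the same signal.*

*Proof.* If a property fails, then appending, deleting or replacing one final step of $w$ gives another walk with the same record.

Conversely, suppose that both hold for all open paths, and let $w$ be open. By (T2) and induction, all initial segments of $w$ are open and no step of $w$ is silent. Let $v$ be a walk with the same record that agrees with $w$ for $r<m$ steps. It must take another step, which is not silent by (T1). This step therefore has the signal of step $r+1$ of $w$, and by (T2) it leads to $x_{r+1}$. After $m$ steps, any further step would lengthen the record by (T1). Hence $v=w$. ∎

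**Lemma 2.** *Let the endpoints be transparent. For any two models, any non-empty $B$ and $z\in\{0,1\}$,*
$$\sum_j\int_0^\tau y_z^{j,B}\,|\lambda_1^{j,B}-\lambda_0^{j,B}|\,ds\le2(1+\bar\lambda\tau)e^{\bar\lambda\tau}\|F^1-F^0\|.$$

*Proof.* Only states $j$ with an arrow into $\bigcap_{b\in B}E_b$ contribute, and we restrict all sums to them. Let $\mathcal W_j$ be the set of paths that end in $j$ and avoid every $E_b$, $b\in B$. These paths are open.

Let $A_j(s)$ be the event that the walk performed before time $s$ belongs to $\mathcal W_j$, and let $a_z^j(s)$ be its probability in group $z$. By transparency, $A_j(s)$ occurs exactly if the record before $s$ is that of a member of $\mathcal W_j$. It is thus determined by $(T^1,\dots,T^d)$, in the same way in both groups. The events are disjoint for different $j$. With $\Delta=\|F^1-F^0\|$, we obtain
$$\sum_j|a_1^j(s)-a_0^j(s)|\le2\Delta.$$

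Next, consider the event that all endpoints in $B$ occur at a common time $s$ and that $A_j(s)$ holds. On this event the pair $(j,s)$ is a fixed function of $(T^1,\dots,T^d)$. Its sub-density in group $z$ is $a_z^j(s)\lambda_z^{j,B}(s)$. Therefore
$$\sum_j\int_0^\tau|a_1^j\lambda_1^{j,B}-a_0^j\lambda_0^{j,B}|\,ds\le2\Delta.$$
We have $a_1(\lambda_1-\lambda_0)=(a_1\lambda_1-a_0\lambda_0)-(a_1-a_0)\lambda_0$, and likewise with the groups exchanged. Hence
$$\sum_j\int_0^\tau a_z^j\,|\lambda_1^{j,B}-\lambda_0^{j,B}|\,ds\le2(1+\bar\lambda\tau)\Delta.\tag{5}$$

It remains to show that $y_z^{j,B}(s)\le e^{\bar\lambda\tau}a_z^j(s)$. On $\{Y^{j,B}(s)=1\}$, put $x_0=0$. As long as $x_{r-1}\ne j$, let $u_r$ be the last time before $s$ at which $X$ leaves $x_{r-1}$, and let $x_r$ be the state entered. The process does not return to $x_{r-1}$ between $u_r$ and $s$. We thus obtain a path $w=(x_0,\dots,x_m)\in\mathcal W_j$ whose steps occur, in this order, among the jumps of $X$ before $s$.

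For a given $w$, the expected number of such ordered tuples of jumps is at most
$$J_w=\int_{0<u_1<\dots<u_m<s}\ \prod_{r=1}^m\lambda_z^{x_{r-1}x_r}(u_r)\,du,$$
because the transition probabilities between the jumps are at most one. Here $J_w=1$ if $m=0$. On the other hand, the probability of performing exactly $w$ before $s$ is at least $e^{-\bar\lambda s}J_w$. Summing over $\mathcal W_j$ gives
$$y_z^{j,B}(s)\le\sum_{w\in\mathcal W_j}J_w\le e^{\bar\lambda\tau}a_z^j(s).$$
Together with (5), this proves the claim. ∎

**Lemma 3.** *For any two models, $n^{-1/2}\mathbf U(C)\to\boldsymbol\theta(C)$ and $\hat{\mathbf V}(C)\to\mathbf V(C)$ in probability.*

*Proof.* We work in trial time, with all treatment indicators and follow-up variables known at time zero. The integrands in (1) are bounded and predictable. Replacing the counting processes by their compensators therefore changes $n^{-1/2}\mathbf U$ and $\hat{\mathbf V}$ by terms of variance $O(1/n)$.

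For each $s$, the group-wise proportions at risk converge to $\mathbb P[C\ge s]\,y_z^{j,B}(s)$. If both limits vanish, the risk set is almost surely empty. Otherwise $\hat\mu^{j,B}(s)\to\mu^{j,B}(s)$. Dominated convergence gives (3). ∎

For follow-up variables $C\le C'$, let $H_i$ consist of $Z_i$, all follow-up variables of patient $i$ and the process $X_i$ stopped at $C_i$. Put $\mathcal H_n=\sigma(H_1,\dots,H_n)$.

**Theorem 1.** *Fix a diagram, endpoint sets and a follow-up variable $C_1$ with $\mathbb P[C_1>0]>0$. The following statements are equivalent.*

- *(a) The endpoints are transparent.*
- *(b) For every $\bar\lambda$ there is a constant $K$ such that $\max_c|\theta^c(C_1)|\le K\|F^1-F^0\|$ for all pairs of positive models with exit rates at most $\bar\lambda$.*
- *(c) For all pairs of models with $F^0=F^1$ and all $C\le C'$, the conditional law of $\mathbf U(C')-\mathbf U(C)$ given $\mathcal H_n$ converges weakly, in probability, to $\mathcal N(0,\mathbf V(C')-\mathbf V(C))$.*

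*If they hold, then (4) holds for all pairs of models. If they fail, there are two models with continuous intensities and $F^0=F^1$ such that $\theta^c(C_1)\le0$ for all $c$, with strict inequality for some $c$, and $S(0,C_1)\to\infty$ in probability.*

*Proof.* **(a) implies (4) and (b).** Apply Lemma 2 to (3), using $y_0y_1/(y_0+y_1)\le y_1$.

**(a) implies (c).** If $F^0=F^1$, Lemma 2 shows that almost surely $Y_i^{j,B}\lambda_{Z_i}^{j,B}=Y_i^{j,B}\lambda_0^{j,B}$ for almost all $s$. Hence the processes
$$M_i^{j,B}=N_i^{j,B}-\int_0^\cdot Y_i^{j,B}\lambda_0^{j,B}\,ds$$
are martingales in the filtration used for Lemma 3. The values $Z_i-\hat\mu^{j,c}$ sum to zero over the risk set. We may therefore replace $N_i^{j,c}$ by $M_i^{j,c}$ in $U^c$. Define the bounded martingales
$$\xi_i^c(s)=\sum_j\int_0^s(Z_i-\mu^{j,c})\,dM_i^{j,c}.$$
Then
$$\mathbb E\Big[\Big(U^c(C)-\frac1{\sqrt n}\sum_i\xi_i^c(C_i)\Big)^2\Big]=\sum_j\int_0^\tau\mathbb E\Big[(\hat\mu^{j,c}-\mu^{j,c})^2\,\frac1n\sum_iY_i^{j,c}\mathbf 1\{s\le C_i\}\Big]\lambda_0^{j,c}\,ds.$$
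This tends to zero by dominated convergence. The same holds for $C'$.

The common jumps of $\xi_i^b$ and $\xi_i^c$ are counted by the processes $N_i^{j,bc}$. Moreover,
$$\phi^{j,bc}=\mathbb E[(Z-\mu^{j,b})(Z-\mu^{j,c})\mid Y^{j,bc}=1].$$
Taking the expectation of the predictable covariation shows that $\boldsymbol\xi_i(C_i)$ has covariance $\mathbf V(C)$.

By optional sampling, $\boldsymbol\zeta_i=\boldsymbol\xi_i(C_i')-\boldsymbol\xi_i(C_i)$ satisfies $\mathbb E[\boldsymbol\zeta_i\mid H_i]=0$ and has covariance $\mathbf V(C')-\mathbf V(C)$. Given $\mathcal H_n$, the $\boldsymbol\zeta_i$ are independent, centred and uniformly bounded. Their average conditional covariance converges to $\mathbf V(C')-\mathbf V(C)$ by the law of large numbers. Lindeberg's theorem, applied conditionally, gives (c).

**Construction when (a) fails.** By Lemma 1, some open path $w=(x_0,\dots,x_m)$ violates (T1) or (T2). Put $j=x_m$ and choose an arrow $j\to k$ that is not silent after $w$. Choose $\sigma>0$ with $\mathbb P[C_1\ge\sigma]>0$, and successive disjoint intervals $J_1,\dots,J_{m+2}\subset(0,\sigma)$.

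All intensities will be continuous, and zero except as specified. For $r\le m$, the arrow $x_{r-1}\to x_r$ has a non-zero intensity supported in $J_r$. It is the same in both groups unless stated otherwise. Since $w$ repeats no state, every patient in $x_{r-1}$ during $J_r$ has performed exactly $(x_0,\dots,x_{r-1})$.

Put $\pi_0=1/4$ and $\pi_1=1/2$, and use one of the following modifications that applies.

1. If an arrow $j\to j'$ is silent after $w$, give it an intensity on $J_{m+1}$ such that a patient of group $z$ stays in $j$ with probability $\pi_z$.
2. If the last step of $w$ is silent, choose its intensity on $J_m$ such that a patient of group $z$ in $x_{m-1}$ takes it with probability $\pi_z$.
3. If the last step shares its non-empty signal with another arrow $x_{m-1}\to j'$, give the two arrows intensities $\pi_zf_0$ and $(1-\pi_z)f_0$, with a common non-zero $f_0$ supported in $J_m$.

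In each case, three facts hold at the start of $J_{m+2}$. The timed record has the same law in both groups. Its law restricted to $\{X=j\}$ is $\pi_z\nu$, for a common measure $\nu\neq0$. All patients in $j$ have performed exactly $w$.

Take a continuous, non-zero $f\ge0$ supported in $J_{m+2}$ with $\Phi(s)=\int_0^sf<1/4$ for all $s$. Set
$$\lambda_z^{jk}(s)=\frac{f(s)}{\pi_z-\Phi(s)}.$$
A patient in $j$ takes this arrow by time $s$ with probability $\Phi(s)/\pi_z$. The earlier record and the time of this jump therefore have the joint sub-distribution $\nu\otimes f(s)\,ds$ in both groups, and the signal is the same. All other patients keep their record, whose law follows by subtraction. Hence $F^0=F^1$.

Before $J_{m+2}$, the rates $\lambda_z^{x,c}$ agree between the groups wherever somebody is at risk. Indeed, a silent arrow contributes to no such rate, and in the third case both arrows contribute to the same ones. On $J_{m+2}$, both groups have patients in $j$, and $\lambda_1^{jk}<\lambda_0^{jk}$ wherever $f>0$. Thus $\theta^c(C_1)<0$ if $c$ belongs to the signal of $j\to k$, and $\theta^c(C_1)=0$ otherwise. By Lemma 3, (c) fails for the pair $(0,C_1)$.

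At each observed jump, all patients in the state being left have the same status. All risk sets involved in (1) therefore coincide. With $v_e$ the indicator vector of the signal of jump $e$,
$$\mathbf U(C_1)=\frac1{\sqrt n}\sum_e(Z_e-\hat\mu_e)v_e,\qquad \hat{\mathbf V}(C_1)=\frac1n\sum_e\hat\mu_e(1-\hat\mu_e)v_ev_e^T.$$
Since $Z_e=\hat\mu_e$ whenever $\hat\mu_e\in\{0,1\}$, the vector $\mathbf U(C_1)$ lies in the range of the positive semi-definite matrix $\hat{\mathbf V}(C_1)$. Also $\hat V^{cc}(C_1)\le1/4$. The Cauchy-Schwarz inequality gives $S(0,C_1)\ge4U^c(C_1)^2$ for every $c$, so $S(0,C_1)\to\infty$.

Finally, add $\varepsilon\in(0,1)$ to the intensity of every arrow in both groups. The new models are positive, with exit rates bounded uniformly in $\varepsilon$. Each can be coupled to its original so that they differ on $[0,\tau]$ with probability at most $l\varepsilon\tau$. As $\varepsilon\to0$, we obtain $\|F^1-F^0\|\to0$, while $\boldsymbol\theta(C_1)$ converges to its non-zero original value. Hence (b) fails. ∎

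**Corollary 1.** *Consider a design as in Section 5.*

- *If the endpoints are transparent, its rejection probability tends to $\alpha$ for every pair of models in $H_0^F$ for which $\mathbf V(C_1)$ and all $\mathbf V(C_2^\delta)-\mathbf V(C_1)$ are invertible.*
- *Otherwise, it tends to one for some pair of models in $H_0^F$.*

*Proof.* Assume transparency. By Theorem 1(c) and Lemma 3, $p_1$ is asymptotically uniform. Take $C=C_1$ in the definition of $\mathcal H_n$. The second-stage $p$-value of each option satisfies
$$\sup_{x\in[0,1]}\big|\mathbb P[p_2^\delta\le x\mid\mathcal H_n]-x\big|\to0$$
in probability. There are finitely many options, and both $p_1$ and the chosen option are $\mathcal H_n$-measurable. The rejection probability is therefore
$$\mathbb P[p_1\le\alpha_1]+\mathbb E[\alpha_2(p_1)\mathbf 1\{p_1>\alpha_1\}]+o(1).$$
This tends to $\alpha$, because $\alpha_2$ is bounded and continuous almost everywhere. Without transparency, Theorem 1 provides a pair of models with $p_1\to0$. ∎

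**Theorem 2.** *Let $(g,h)$ be a migration pair, and let the control model be positive with continuous intensities on $[0,\tau]$. For every sufficiently small $\varepsilon>0$ there is a positive experimental model with continuous intensities and $F^1=F^0$ such that, for all $c$ and $j\notin E_c$,*
$$\lambda_1^{j,c}-\lambda_0^{j,c}=\mathbf 1\{j=h\}\,\kappa\,(\lambda_0^{g,c}-\lambda_0^{h,c}).\tag{6}$$
*Here $\kappa$ is a strictly positive function with $\kappa(0)=\varepsilon$.*

*Suppose that some walk reaches $h$ while avoiding $E_c$, that $\lambda_0^{h,c}>\lambda_0^{g,c}$ on $[0,\tau]$, and that $\mathbb P[C_1>0]>0$. Then $\theta^c(C_1)<0$. If also the indicator vectors of the statuses of all walks span $\mathbb R^d$, then for small $\varepsilon$ the matrix $\mathbf V(C_1)$ is invertible and $S(0,C_1)\to\infty$ in probability.*

*Proof.* Let $Q_0=(q^{jk})$ be the generator of the control model, and let $\kappa$ solve
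$$\dot\kappa=\kappa(1-\kappa)(q^{gg}-q^{hh}-q^{hg})-\kappa^2q^{gh},\qquad\kappa(0)=\varepsilon.\tag{7}$$
Zero is a solution of the differential equation. For small $\varepsilon$, the solution therefore exists on $[0,\tau]$, stays positive and tends to zero uniformly as $\varepsilon\to0$.

Let $A(s)$ be the identity matrix with row $h$ replaced by $\kappa e_g+(1-\kappa)e_h$, where the $e_j$ are unit row vectors. Define
$$Q_1=(AQ_0-\dot A)A^{-1}.$$
Since $A\mathbf 1=\mathbf 1$, the rows of $Q_1$ sum to zero. Multiplying out gives
$$\begin{aligned}
\lambda_1^{xh}&=\frac{q^{xh}}{1-\kappa}&&(x\ne h),\\
\lambda_1^{xg}&=q^{xg}-\frac{\kappa}{1-\kappa}\,q^{xh}&&(x\ne g,h),\\
\lambda_1^{hk}&=\kappa q^{gk}+(1-\kappa)q^{hk}&&(k\ne g,h),\\
\lambda_1^{hg}&=(1-\kappa)q^{hg}+\kappa(q^{gg}-q^{hh})-\frac{\kappa^2q^{gh}+\dot\kappa}{1-\kappa}=q^{hg},
\end{aligned}$$
where the last equality is (7). All other off-diagonal entries are unchanged. By (M1) and (M2), no new arrow is created. For small $\varepsilon$, the intensities on existing arrows remain positive. These formulas and $D(g)=D(h)$ yield (6).

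The forward equation shows that the transition matrices satisfy
$$P_1(u,s)=A(u)P_0(u,s)A(s)^{-1}.$$
As $D(g)=D(h)$, the matrix $A(s)$ commutes with each diagonal projection $\Pi$ onto the states with a given value of $D$. As $h\ne0$, we have $e_0A(0)=e_0$. All factors $A$ therefore cancel in
$$e_0P_1(0,s_1)\Pi_1P_1(s_1,s_2)\Pi_2\cdots P_1(s_{r-1},s_r)\Pi_r\mathbf 1.$$
Thus $(D(X(s)))_{s\le\tau}$ has the same law in both groups, and $F^1=F^0$.

Under the additional assumptions, $y_z^{h,c}(s)>0$ for $s>0$ and both $z$. Then (3) and (6) give $\theta^c(C_1)<0$. As $\varepsilon\to0$, the matrix $\mathbf V(C_1)$ converges to its value under two copies of the control model. Under the spanning condition, this limit is invertible by Lemma 4 below. For small $\varepsilon$, Lemma 3 now gives $S(0,C_1)/n\to\boldsymbol\theta^T\mathbf V^{-1}\boldsymbol\theta>0$. ∎

### A.2 Invertibility of the covariance increments

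**Lemma 4.** *Let both groups follow the same positive model, and let $C\le C'$ with $\mathbb P[C<C']>0$. Then the range of $\mathbf V(C')-\mathbf V(C)$ is the span of the indicator vectors $\mathbf 1_{I(w)}$ of all walks $w$. In particular, the increment is invertible if and only if these vectors span $\mathbb R^d$.*

*Proof.* Here $\mu^{j,B}=p$ wherever somebody can be at risk. Let $v(s)$ be the indicator vector of the endpoints occurring at time $s$. By (3),
$$\beta^T(\mathbf V(C')-\mathbf V(C))\beta=p(1-p)\,\mathbb E\sum_{C<s\le C'}(\beta^Tv(s))^2.$$
By positivity and the independence of follow-up, each walk of at least one step is performed with positive probability with its last step in $(C,C']$. The expression therefore vanishes exactly if $\beta$ is orthogonal to the signal of every step of every walk. Status vectors are partial sums of signal vectors, and signal vectors are differences of status vectors. The kernel of this positive semi-definite matrix is hence the orthogonal complement of the stated span. ∎

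### A.3 Checking transparency

For irreversible endpoints, the criterion involves only one or two arrows at a time. In general, no polynomial-time check exists unless P = NP. Call a state $j$ *active* if it has an arrow to some $k$ with $D(k)\not\subset D(j)$.

**Lemma 5.** *(i) Suppose that every state is reachable and that no arrow leaves any $E_c$. Then transparency fails exactly if there are distinct states $j,j'$, with $j$ active and $D(j)=D(j')$, that are joined by an arrow in either direction or receive arrows from a common state.*

*(ii) For general diagrams and endpoint sets, deciding transparency is coNP-complete.*

*Proof.* (i) Here $D$ is non-decreasing along arrows. The status of a walk is thus the value of $D$ at its last state, and a path is open exactly if that state is active. Any violation of (T1) or (T2) therefore gives states as described.

Conversely, an arrow $j\to j'$ violates (T1) for any path to $j$. In the other cases there is an arrow $x\to j$ that is silent or shares its signal with another arrow. Take a path to $x$. If it avoids $j$, its extension to $j$ violates (T2). If it contains $j$, then $D$ is constant on it from $j$ onwards. Its step out of $j$ is then silent, so (T1) fails.

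(ii) An open path violating (T1) or (T2) is a certificate of failure. For hardness we reduce from satisfiability, which is NP-complete [18]. Given a formula in conjunctive normal form, use state 0, one state for each literal, and two terminal states $k,k'$.

Draw arrows from 0 to both literals of the first variable, and from each literal to both literals of the next variable. Both literals of the last variable have arrows to $k$ and $k'$. The endpoint sets are the singletons of the literals, the set $\{k\}$ and, for each clause, its literals together with $k'$.

The open paths are those that do not end in $k$ or $k'$. The singleton endpoints ensure (T2) for all of them, and they ensure that only an arrow into $k'$ can be silent. Such an arrow is silent exactly if the literals along the path satisfy every clause. Transparency therefore fails if and only if the formula is satisfiable. ∎
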